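# The Exact Price of Click Feedback in Mortal Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarti, Kumar, Radlinski and Upfal solved the mortal bandit problem in the state-aware case, where one pull reveals an arm's payoff. They used the solution as the benchmark for the state-oblivious case, where a pull returns only a Bernoulli click. We determine exactly how much of this benchmark can be guaranteed, assuming an unlimited supply of fresh arms and hidden geometric lifetimes. For every value $\lambda$ of the state-aware optimum, we find the infimum of the state-oblivious optimum over all payoff distributions and expected lifetimes. Two-point distributions are the worst case, and a threshold on the empirical click rate achieves the optimal guarantee.

In particular, the worst-case loss is $0.1414\ldots$ per step, and as $\lambda\to0$ the best guarantee is asymptotic to $4\lambda^2$. To bring the worst-case loss down to $\epsilon$, it is necessary and sufficient to multiply lifetimes by $(17-12\sqrt2+o(1))/(2\epsilon^2)$.

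## 1 Introduction

An ad broker has to learn click rates while the ads themselves keep expiring. Chakrabarti et al. [3] introduced mortal bandits to model this task. When a single impression reveals an ad's click rate, they found the optimal long-run reward $V^{det}(F,L)$ for every payoff distribution $F$ and expected lifetime $L$. A real broker sees only clicks. For this case they showed that the optimum $V^{sto}(F,L)$ is at most $V^{det}(F,L)$, and proposed an algorithm described as coming close to that bound.

We ask how close any algorithm can come. To measure the shortfall in lifetime as well as in reward, we let the state-oblivious algorithm's arms live $K\ge1$ times longer. Our main result is the identity
$$\inf\{V^{sto}(F,KL):\ V^{det}(F,L)=\lambda\}=\Psi_K(\lambda),\qquad 0<\lambda<1,$$
where the infimum is over $F$ and $L$, and $\Psi_K$ is the two-variable minimization (5) below. It follows that
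$$\sup_{F,L}\big[V^{det}(F,L)-V^{sto}(F,KL)\big]=\kappa(K):=\max_{0\le\Delta\le1}\Delta\,\frac{\sqrt{1+\Delta}-\Delta\sqrt{2K}}{\sqrt{1+\Delta}+\Delta\sqrt{2K}}. \tag{1}$$
The relative loss is severe when clicks are rare. There are instances with state-aware optimum $1\%$ on which no state-oblivious algorithm earns more than $0.04\%$.

The hard instances have two kinds of arms. Most of the work lies in showing that no other distribution is harder.

## 2 Modeling mortality and feedback

Each arm has a payoff $X\in[0,1]$ drawn independently from $F$. As in the analysis of [3], a fresh arm is always available. An arm dies with probability $1/L$ after each step (*timed death*) or after each of its pulls (*budgeted death*). Our results hold for both, provided lifetimes are hidden. We do not treat the revealed budgets that [3] also allows.

In the state-oblivious case an arm of payoff $\mu$ returns independent Bernoulli($\mu$) rewards. Write $P_\mu$ for their law and $S_n$ for the number of clicks in $n$ pulls. A *rule* is a possibly randomized stopping time $\tau\in\{1,2,\dots,\infty\}$ that says when to abandon an arm. With $\beta=1-1/L$, the expected number of pulls the arm receives is
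$$N_\tau(\mu)=\sum_{n\ge0}\beta^nP_\mu(\tau>n).$$
Let $V^{sto}(F,L)$ be the supremum, over all algorithms, of the limit superior of the expected reward per step. The following reduction is standard.

**Lemma 1.** $V^{sto}(F,L)=\sup_\tau E[XN_\tau(X)]/E[N_\tau(X)]$.

*Proof.* Applying $\tau$ to one fresh arm after another earns this ratio, by the renewal–reward theorem.

Conversely, run any algorithm for $t$ steps and number the arms in order of first pull. Condition on all randomness except the payoff of arm $i$, its rewards, and the coins that decide whether it dies right after each of its pulls. Let $\tau_i$ be the number of pulls it would get if none of these coins killed it. Then $\tau_i$ is identically zero or is a rule, and the real run agrees with this one until such a coin kills the arm. So arm $i$ has expected reward $E[XN_{\tau_i}(X)]$ and expected number of pulls $E[N_{\tau_i}(X)]$. Summing over $i$ gives the bound. $\square$

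In the state-aware case $V^{det}=\max_\mu\Gamma(\mu)$ [3, Theorems 1 and 6]. Here $\Gamma(\mu)$ is the same ratio with $N(X)=L$ for $X\ge\mu$ and $N(X)=1$ otherwise. Equivalently, $V^{det}(F,L)$ is the unique root $\lambda$ of
$$L\,E(X-\lambda)_+=E(\lambda-X)_+. \tag{2}$$
Indeed, the left side minus the right is the maximum of $E[(X-\lambda)N(X)]$ over $1\le N\le L$, and the threshold $\mu^*=\lambda$ attains it.

## 3 Related work

The STOCHASTIC algorithm of [3] is stated, with details omitted, to earn $\Gamma(\mu^*-\epsilon)$. For $\mu^*=V^{det}$ this is at least $V^{det}-\epsilon$. By (1), no algorithm has such a guarantee for all $F$ and $L$ once $\epsilon<\kappa(1)$. This does not rule out an asymptotic reading in which $F$ is fixed and $L\to\infty$. Later work on mortal bandits uses information about remaining lifetimes [15].

The supremum in Lemma 1 is the Gittins index [7] of a fresh arm, and (2) defines the one-step optimistic index of Gutin and Farias [9]. Russo [13] showed that their difference vanishes as $L\to\infty$ for a fixed Gaussian prior and Gaussian rewards. For infinite-armed bandits, sharp regret asymptotics are known for fixed priors with power-law tails [2, 4]. We study the worst case over all priors, in the spirit of Hill's prophet regions [10]. We know of no earlier exact solution.

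Several of our tools come from other work. The number $\Lambda(a,b)$ below is Lorden's constant from sequential testing [12]. Chandrasekaran and Karp [5] proved a likelihood-ratio rule optimal for finding a biased coin among two known types. Our treatment of two-point priors is a discrete version of the fluctuation-theoretic calculation of indices by Kaspi and Mandelbaum [11]. Bayati et al. [1] analyzed greedy algorithms through the probability that an empirical mean stays above a threshold.

We use two classical identities for a random walk $W_n$ with i.i.d. steps and $W_0=0$, valid for $0\le z<1$:
$$\sum_{n\ge0}z^nP(W_1,\dots,W_n>0)=\exp\sum_{n\ge1}\frac{z^n}{n}P(W_n>0), \tag{3}$$
$$\sum_{n\ge0}z^nE\,e^{\min(W_0,\dots,W_n)}=\exp\sum_{n\ge1}\frac{z^n}{n}E\,e^{\min(0,W_n)}. \tag{4}$$
The first is due to Sparre Andersen and also holds with $\ge$ on both sides [6, XII.7]. The second is due to Spitzer [14].

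## 4 Upper bound on state-oblivious reward

For $0<a<b<1$, define
$$e_n=\sum_k\min\{P_a(S_n=k),P_b(S_n=k)\},\qquad \Lambda(a,b)=\exp\Big(-\sum_{n\ge1}\frac{e_n}{n}\Big).$$
Given $K\ge1$ and $a<\lambda<b$, define $G(a,b)\in(a,b)$ and $\Psi_K$ by
$$\frac{G-a}{b-G}=K\Lambda(a,b)\,\frac{\lambda-a}{b-\lambda},\qquad \Psi_K(\lambda)=\inf_{0<a<\lambda<b<1}G(a,b). \tag{5}$$

**Theorem 2.** *For every $K\ge1$, $\lambda\in(0,1)$ and $\delta>0$, there are a lifetime $L$ and a two-point distribution $F$ with $V^{det}(F,L)=\lambda$ and $V^{sto}(F,KL)\le\Psi_K(\lambda)+\delta$.*

*Proof.* Fix $a<\lambda<b$ and put $c=(\lambda-a)/(b-\lambda)$. Let $F$ give $b$ and $a$ masses in the ratio $c:L$. Then $V^{det}(F,L)=\lambda$ by (2).

Let $\beta=1-1/(KL)$. Let $Z_n$ be the likelihood ratio of $P_b$ to $P_a$ after $n$ pulls, and let $M_n=\min_{0\le i\le n}Z_i\le1$. By (4),
$$\Sigma:=\sum_{n\ge0}\beta^nE_aM_n=\exp\sum_{n\ge1}\beta^ne_n/n.$$
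For any rule $\tau$, change of measure and the strong Markov property give
$$\Sigma\,E_b\beta^\tau=E_a\sum_{n\ge\tau}\beta^n\min_{\tau\le i\le n}Z_i\ \ge\ E_a\sum_{n\ge\tau}\beta^nM_n\ \ge\ \Sigma-N_\tau(a).$$
Hence $N_\tau(b)=KL(1-E_b\beta^\tau)\le KL\,N_\tau(a)/\Sigma$. By Lemma 1, the value $V=V^{sto}(F,KL)$ satisfies $(V-a)/(b-V)\le cK/\Sigma$. As $L\to\infty$ we have $\Sigma\to1/\Lambda(a,b)$, so $\limsup V\le G(a,b)$. Now choose $a,b$ to approach the infimum. $\square$

### 4.1 Threshold rules

One family of rules serves both to evaluate this bound and to attain it. Fix $s\in(0,1)$ and $\rho\in[0,1]$, and put $W_n=S_n-ns$. The rule $(s,\rho)$ stops as soon as $W_n<0$. At the $k$-th return of $W$ to zero it stops with probability $(1-\rho)/k$.

For $a<s<b$, write $U(b)=P_b(\tau=\infty)$ and $T(a)=E_a\tau$.

**Lemma 3.** *For the rule $(s,\rho)$,*
$$\log U(b)=-\sum_{n\ge1}\frac{P_b(W_n<0)+(1-\rho)P_b(W_n=0)}{n},\qquad \log T(a)=\sum_{n\ge1}\frac{P_a(W_n>0)+\rho P_a(W_n=0)}{n}.$$

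*Proof.* For $\rho\in\{0,1\}$, let $z\uparrow1$ in (3), first multiplying by $1-z$ in the case of $U$.

For general $\rho$, let $\pi<1$ be the probability that $W$ returns to zero without having been negative. The expected number of excursions from zero that the rule starts is
$$\sum_{k\ge0}\frac{\rho(\rho+1)\cdots(\rho+k-1)}{k!}\pi^k=(1-\pi)^{-\rho}.$$
Each of $U$ and $T$ equals its value at $\rho=0$ times this factor. So their logarithms are affine in $\rho$. $\square$

Lemma 3 has two consequences. The first is the *mirror symmetry*
$$1/T_{s,\rho}(a)=U_{1-s,1-\rho}(1-a).$$
For the second, note that the two $n$-th numerators are the error probabilities of a test between $a$ and $b$. Their sum is at least $e_n$, with equality for the likelihood-ratio test. Therefore
$$\frac{U(b)}{T(a)}\le\Lambda(a,b),\quad\text{with equality if } s=\sigma(a,b):=\frac{\log\frac{1-a}{1-b}}{\log\frac{1-a}{1-b}+\log\frac ba}\in(a,b). \tag{6}$$

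**Lemma 4.** *Let $\Delta=b-a$.*

*(i) $\Lambda(a,b)\ge(b-s)(s-a)/(s(1-s))$ for every $s\in(a,b)$.*

*(ii) $\Lambda(a,b)\ge2\Delta^2/(1+\Delta)$, with equality if $a+b=1$.*

*Proof.* The undershoot $H=-W_\tau$ lies in $[0,s]$. Wald's identity gives $T(a)=E_aH/(s-a)\le s/(s-a)$. By symmetry $U(b)\ge(b-s)/(1-s)$, and (i) follows from (6).

For (ii) take $s=\sigma(a,b)$. Then $Z_n=e^{\omega W_n}$, where $e^{-\omega s}=(1-b)/(1-a)$. By concavity,
$$U(b)=E_a[1-e^{-\omega H}]\ge\frac{E_aH}{s}\cdot\frac{\Delta}{1-a}.$$
Thus $s(1-a)\Lambda\ge\Delta(s-a)$. By symmetry, $(1-s)b\Lambda\ge\Delta(b-s)$. Adding the two gives
$$\Big[\frac{1+\Delta}{2}+\big(s-\tfrac12\big)(1-a-b)\Big]\Lambda\ge\Delta^2.$$
The second term in the bracket is nonpositive, because $s\le1/2$ exactly when $a+b\le1$. If $a+b=1$, then $s=1/2$ and $H\in\{0,s\}$, so every step is an equality. $\square$

### 4.2 Two evaluations of the bound

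**Proposition 5.** *For $K\ge1$, $\sup_\lambda(\lambda-\Psi_K(\lambda))=\kappa(K)\le\kappa(1)$. Moreover $0.1414<\kappa(1)<0.1415$, and $\kappa(K)\sim(3-2\sqrt2)/\sqrt{2K}$ as $K\to\infty$.*

*Proof.* Fix $a,b$. Put $y=\sqrt{K\Lambda(a,b)}$ and $c=(\lambda-a)/(b-\lambda)$. Then
$$\lambda-G(a,b)=\Delta\,\frac{c(1-y^2)}{(1+c)(1+cy^2)}.$$
This is positive only if $y<1$. In that case its maximum over $c$ is $\Delta(1-y)/(1+y)$, attained at $c=1/y$. Lemma 4(ii) now gives the supremum $\kappa(K)$, which is nonincreasing in $K$.

Taking $\Delta=0.38$ in (1) gives $\kappa(1)>0.1414$. For the upper bound, put $\epsilon=0.1415$ and $v=\sqrt{(1+\Delta)/2}$. We need $v(\Delta-\epsilon)<\Delta(\Delta+\epsilon)$ for $\Delta>\epsilon$. Since $v\le(0.83^2+v^2)/1.66$, it suffices that
$$1.16\Delta^2-0.88326\Delta+0.16822935>0.$$
This holds because the discriminant is negative.

Finally, only $\Delta<1/\sqrt K$ contributes to (1), and $\max_{y\ge0}y(1-y)/(1+y)=3-2\sqrt2$. This gives the asymptotic formula. $\square$

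**Proposition 6.** *For $K\ge1$ and $\lambda\in(0,1)$, the number $g=\Psi_K(\lambda)$ satisfies $0<g<\lambda$ and*
$$4K(\lambda-g)^2\le g\le4K\lambda^2.$$
*In particular, for fixed $K$, $\Psi_K(\lambda)\sim4K\lambda^2$ as $\lambda\to0$.*

*Proof.* As $a,b\to\lambda$, each $e_n\to1$ and so $\Lambda\to0$. Hence $g<\lambda$.

If $G=G(a,b)<\lambda$, substitute Lemma 4(i) with $s=G$ into (5). This gives
$$G(1-G)\ge K\frac{(b-G)^2}{b-\lambda}(\lambda-a)\ge4K(\lambda-G)^2,$$
which proves the lower bound and $g>0$.

The upper bound is trivial for $\lambda\ge1/2$. Otherwise take $b=2\lambda$ and let $a\downarrow0$. Then $e_n\to(1-b)^n$, so $\limsup\Lambda\le b$ by Fatou's lemma. Hence $g\le4K\lambda^2/(1+2K\lambda)$. $\square$

## 5 An algorithm that meets the bound

---
**Algorithm** THRESHOLD

```
input: threshold s, tie parameter ρ
loop
    take a fresh arm;  n, S, k ← 0
    repeat
        pull the arm;  n ← n + 1;  S ← S + reward
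        if S < ns:  abandon it
        if S = ns:  k ← k + 1;  abandon it with probability (1 − ρ)/k
    until the arm is abandoned or dies
```
---

**Theorem 7.** *For every $K\ge1$ and $\lambda\in(0,1)$ there are parameters $(s,\rho)$, depending only on $K$ and $\lambda$, with the following property. Whenever $V^{det}(F,L)\ge\lambda$, THRESHOLD earns at least $\Psi_K(\lambda)$ per step in the long run on arms with distribution $F$ and expected lifetime $KL$.*

Theorems 2 and 7 prove the identity in the introduction. Proposition 5 then gives (1), since $V^{det}\in\{0,1\}$ only for point masses, where there is no loss.

### 5.1 A saddle point

The proof rests on the following lemma, which we prove in Section 5.2.

**Lemma 8.** *Let $0<g<s<\lambda<1$ with $\gamma:=\lambda-g\le\gamma_0:=0.1415$, and let $\rho\in[0,1]$. Then*
$$f(b)=U(b)\,\frac{b-g}{b-\lambda}$$
*has a unique minimizer on $(\lambda,1]$. The minimizer satisfies*
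$$(b-g)(b-\lambda)\le\gamma b\,\min\{1,(b-s)/s\}. \tag{7}$$

*Proof of Theorem 7.* Put $g=\Psi_K(\lambda)$. By Propositions 5 and 6, Lemma 8 applies to every $s\in(g,\lambda)$. Call its minimizer $b(s,\rho)$. By mirror symmetry, $T(a)(g-a)/(\lambda-a)$ has a unique maximizer $a(s,\rho)$ on $[0,g)$. We seek a rule that is the likelihood-ratio rule for its own two extremal points.

From (7), $(b-\lambda)^2\le\gamma\lambda$. With its mirror image this gives $b-a\le\gamma+2\sqrt\gamma<0.9$. On such pairs $\sigma$ is continuous if we set $\sigma(0,b)=0$ and $\sigma(a,1)=1$. Define
$$\chi(s,\rho)=\sigma\big(a(s,\rho),b(s,\rho)\big)-s.$$

*The function $\chi$ has a zero.* By Hoeffding's inequality, the series in Lemma 3 converge uniformly for $b\in[\lambda,1]$, $a\in[0,g]$ and $s$ in compact subsets of $(g,\lambda)$. So as $s'\uparrow s$, the functions $U,T$ of any rules $(s',\rho')$ converge uniformly to those of $(s,1)$. As $s'\downarrow s$, they converge to those of $(s,0)$. They are also continuous in $\rho$. Because the extremal points are unique, they converge in the same way, and so does $\chi$.

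If $\chi$ had no zero, its sign would therefore be independent of $\rho$ and locally constant in $s$. It would then be constant on $(g,\lambda)$.

Now let $s\uparrow\lambda$. A limit point $b>\lambda$ of $b(s,\rho)$ would satisfy $b-g\le\gamma b/\lambda$ by (7), and this is equivalent to $b\le\lambda$. So $b(s,\rho)\to\lambda$. Since $\max_{0\le a\le g}\sigma(a,\lambda)<\lambda$, we get $\chi<0$ for $s$ near $\lambda$. By symmetry $\chi>0$ for $s$ near $g$. Hence $\chi$ has a zero.

*The guarantee.* Take $(s,\rho)$ at this zero, with extremal points $a,b$. Since $\sigma(a,b)=s\in(0,1)$, we have $0<a<b<1$. By (6) and the inequality $G(a,b)\ge g$,
$$K\,U(b)\frac{b-g}{b-\lambda}\ \ge\ T(a)\frac{g-a}{\lambda-a}=:c>0.$$
With lifetime $KL$, we have $N_\tau(\mu)\ge KL\,U(\mu)$ for $\mu>\lambda$, and $N_\tau(\mu)\le T(\mu)$ for $\mu<g$. The extremality of $a$ and $b$ then gives
$$(\mu-g)N_\tau(\mu)\ge c\,\big[L(\mu-\lambda)_+-(\lambda-\mu)_+\big]$$
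on both ranges. On $[g,\lambda]$ the same inequality holds because the left side is nonnegative and the right side is nonpositive.

Average over $F$. By (2), the right side has nonnegative mean when $V^{det}(F,L)\ge\lambda$. So $E[XN_\tau(X)]\ge g\,E[N_\tau(X)]$. $\square$

### 5.2 Uniqueness of the minimizer

The function $U$ depends irregularly on $s$, through the rounding of its multiples. We compare it with smooth series in which the rounding is removed.

*Proof of Lemma 8.* Write
$$\alpha=1-s,\qquad r=s/\alpha,\qquad d=b-s,\qquad D=(\log U)'(b).$$
The series for $\log U$ and its termwise derivatives converge geometrically on compact subsets of $(s,1]$. We work with $b<1$; the bounds on $D$ extend to $b=1$ by continuity.

Every bound that we extract from the series is linear in $(D,D')$ and independent of $\rho$. Since $\log U$ is affine in $\rho$, it suffices to derive these bounds for $\rho\in\{0,1\}$.

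**Step 1: two series for $D$.** By Lemma 3, $-\log U$ is the sum of $\frac1{k+j}\binom{k+j}{k}b^k(1-b)^j$ over $j\ge1$ and $0\le k<jr$. When $\rho=0$, the terms with $k=jr$ are included too.

For given $j$, the range is $k\le k_j=jr-\theta_j$ for some $\theta_j\in[0,1]$. These terms sum to $P_b(S_{k_j+j}\le k_j)/j$.

For given $k\ge1$, the range is $j>j_k=k/r-\tilde\theta_k$ for some $\tilde\theta_k\in[0,1]$. These terms sum to $P_b(S_{k+j_k}<k)/k$. The terms with $k=0$ sum to $-\log b$.

Differentiating each grouping gives
$$D=\sum_{j\ge1}t_j(\theta_j),\qquad bD=1+\sum_{k\ge1}q_k(\tilde\theta_k),$$
where
$$t_j(\theta)=\binom{j+jr-\theta}{j}b^{jr-\theta}(1-b)^{j-1},\qquad q_k(\theta)=\binom{k+k/r-\theta}{k}b^k(1-b)^{k/r-\theta}.$$
Both are positive and log-concave in $\theta\in[0,1]$. Their endpoint values satisfy $t_j(1)=(s/b)t_j(0)$ and $q_k(1)=\eta q_k(0)$, where $\eta=\alpha/(1-b)>1$. Hence
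$$t_j(\theta)\ge t_j(1),\qquad q_k(\theta)\ge q_k(0).$$

We use the generalized binomial series [8, §5.4]: for real $m>1$ and $0\le y<1/m$,
$$\sum_{k\ge0}\binom{mk}{k}\big(y(1-y)^{m-1}\big)^k=\frac1{1-my}. \tag{8}$$
With $m=1/\alpha$ and $y=1-b$, this gives $\sum_{j\ge1} t_j(0)=1/d$. Therefore
$$D\ge D_1:=\frac{s}{bd}\qquad\text{and}\qquad D\ge\frac1b.$$

**Step 2: critical points.** Since $f\to\infty$ at $\lambda$, a minimizer exists. At a minimizer or a critical point we have $(\log f)'\le0$, that is, $D\le\gamma/((b-g)(b-\lambda))$. So (7) holds at all such points.

The first bound in (7) gives $b\le\lambda+\sqrt{\gamma\lambda}\le1.3\lambda+\gamma/1.2$. The second, with $s>g$, gives $b-\lambda\le\gamma b/g$. Thus
$$b\le1.3g+0.302,\qquad\text{and}\qquad \frac bg\le\frac{g+\gamma_0}{g-\gamma_0}\ \text{ if } g>\gamma_0. \tag{9}$$
At a critical point,
$$(\log f)''=Q:=D'+D^2+\frac{2D}{b-g}.$$
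Between two minimizers there would be an interior local maximum. So it suffices to prove $Q>0$ whenever $\lambda<b<1$ and (9) holds.

**Step 3: the case $g\le1/4$.** Here $s<1/2$. Put $C=bD$, so that
$$b^2Q=C^2+C\,\frac{b+g}{b-g}+bC'.$$
Let $w\in(0,s)$ solve $w^s(1-w)^\alpha=b^s(1-b)^\alpha$. Apply (8) and its derivative with $m=1/s$ and $y=w$:
$$C\ge C_0:=1+\sum_{k\ge1}q_k(0)=\frac{s}{s-w},\qquad \sum_{k\ge1}kq_k(0)=C_0(C_0-1)(\alpha C_0+s).$$

We claim that
$$C_0-1\le s/u,\qquad\text{where } u=\eta d. \tag{10}$$
This is equivalent to $w\le w_0:=s^2/(s+u)$. Note that $1-b=\alpha^2/(\alpha+u)$. As a function of $u$, the logarithm of $w_0^s(1-w_0)^\alpha/(b^s(1-b)^\alpha)$ vanishes at zero and has derivative
$$(\alpha-s)\Big[\frac1{s\alpha+u}-\frac1{s\alpha+u+u^2}\Big]\ge0.$$
Since $y^s(1-y)^\alpha$ increases on $(0,s)$, the claim follows.

Next we bound $C'$. The logarithmic derivative of $q_k$ in $\theta$ at zero is
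$$-\log(1-b)-\sum_{i=1}^k\frac1{k/r+i}\le\log\frac{k\alpha+s}{(1-b)(k+s)}\le\log\eta+\frac sk,$$
where the last step uses $s\le\alpha$. By log-concavity, $q_k(\theta)\le\eta e^{\theta s/k}q_k(0)$. Since $b>d$, we also have $1-\theta bs/(kd)\le e^{-\theta s/k}$. Hence
$$-b\,\partial_bq_k(\theta)=\frac{kd\,q_k(\theta)}{s(1-b)}\Big(1-\frac{\theta bs}{kd}\Big)\le\frac{u\,kq_k(0)}{s(1-b)}.$$
Sum over $k$ and use (10) twice:
$$-bC'\le\frac{C_0(\alpha C_0+s)}{1-b}=C_0\Big(C_0+\frac{dC_0+s}{1-b}\Big)\le C_0\Big(C_0+\frac b{1-b}+\frac s{1-s}\Big).$$
As $C\ge C_0$, we get $Q>0$ provided
$$\frac b{1-b}+\frac s{1-s}<1+\frac{2g}{b-g}.$$

It is enough to check this at the upper bounds $b=1.3g+0.302$ and $s=g+\gamma_0$. The left side is then convex in $g$ and the right side is concave, so only the endpoints matter. At $g=0$ the two sides are $0.59\ldots$ and $1$. At $g=1/4$ they are $2.324\ldots$ and $2.326\ldots$.

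**Step 4: the case $g\ge1/4$.** Give each $j\ge1$ the probability $d\,t_j(0)$, and define
$$\xi_j=-d\,\partial_b\log t_j(0)=\frac d{1-b}\Big(\frac{jd}{\alpha b}-1\Big).$$
Differentiating $\sum t_j(0)=1/d$ gives $E\xi=1$, and hence $Ej=\alpha^2b/d^2$. Differentiating again, using $\partial_bEj=-\mathrm{Cov}(j,\xi)/d$, gives
$$\mathrm{Var}\,\xi=\frac{\alpha(b+s)}{b(1-b)}.$$
Since $d\le\alpha b$, we also have $\xi\ge\xi_1=-dr/b\ge-s$.

If $\xi_j>1$, then $jd>\alpha^2b/d\ge\alpha$. The logarithmic derivative of $t_j$ in $\theta$ at zero is then
$$-\log b-\sum_{i=1}^j\frac1{jr+i}\le\log\frac{js+\alpha}{b(j+\alpha)}\le0.$$
So $t_j(\theta)\le t_j(0)$ for these $j$.

Put
$$x=\frac sb+\frac{2dg}{b(b-g)},\qquad y=\frac{2gs}{b(b-g)}.$$
We have $D^2\ge2D_1D-D_1^2$ and $\partial_b\log t_j(\theta)\ge-\xi_j/d-1/b$. These give
$$Q\ge D'+\Big(2D_1+\frac2{b-g}\Big)D-D_1^2\ge\frac1d\sum_jt_j(\theta_j)(1+x-\xi_j)-D_1^2.$$
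In the positive terms, replace $t_j(\theta_j)$ by $t_j(1)=(s/b)t_j(0)$. In the negative terms, replace it by $t_j(0)$. The result is
$$Q\ge\frac{sx}{bd^2}-\frac{E(\xi-1-x)_+}{bd}-D_1^2=\frac{y-E(\xi-1-x)_+}{bd}.$$

By Cauchy–Schwarz, the expectation is at most $\frac12\big(\sqrt{\mathrm{Var}\,\xi+x^2}-x\big)$. It is also at most $E(\xi+s)=1+s$. Thus $Q>0$ if either
$$\mathrm{Var}\,\xi<4y(x+y)=4y\Big(\frac sb+\frac{2g}{b-g}\Big)\qquad\text{or}\qquad 1+s<y.$$
After division by $s$, each left side decreases in $s$ and each right side is nondecreasing. So it suffices to check one of them with $s$ replaced by $g$. With $z=b/g>1$, they become
$$\text{(A)}\quad\frac{1-g}{1-b}\,\phi(z)<8,\quad\text{where }\phi(z)=\frac{z(z+1)(z-1)^2}{3z-1};\qquad\quad\text{(B)}\quad(1+g)z(z-1)<2.$$

For $g\ge0.56$, (9) bounds the left side of (B) by $2\gamma_0(1+g)(g+\gamma_0)/(g-\gamma_0)^2$. This decreases in $g$ and is below $1.77$ at $g=0.56$.

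For smaller $g$ we use (A). The function $\phi$ is increasing, and (9) gives the following upper bounds.

| range of $g$ | $z$ | $\phi(z)$ | $(1-g)/(1-b)$ |
|---|---|---|---|
| $[0.25,0.32]$ | 2.508 | 3.07 | 2.42 |
| $[0.32,0.41]$ | 2.244 | 1.97 | 3.58 |
| $[0.41,0.46]$ | 2.037 | 1.31 | 5.40 |
| $[0.46,0.56]$ | 1.889 | 0.93 | 7.71 |

The first three rows use the first bound in (9), at the left endpoint for $z$ and at the right endpoint for the last column. The fourth row uses the second bound, which also gives $b-g\le0.409$ and $b\le0.939$ on that range. In every row the product of the last two columns is below $8$, so (A) holds. $\square$

## 6 Conclusions

We have found the best state-oblivious guarantee that can be stated in terms of the state-aware optimum, given unlimited fresh arms and hidden geometric lifetimes. Two-point distributions show that it cannot be improved, and a threshold on the empirical click rate achieves it for every distribution. The guarantee extends to arbitrary i.i.d. rewards in $[0,1]$, since each reward can be randomly rounded to a click with the same mean.

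Our worst case is taken over $F$ and $L$ together and is approached as $L\to\infty$. The exact worst case for a fixed $L$, and for a finite pool of arms, remains open.
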